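# Advantage over Random for Maximum Acyclic Subgraph via Sorting by Angle

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We give a short proof of a theorem of Charikar, Makarychev and Makarychev: the advantage over random for* MAX ACYCLIC SUBGRAPH *on $n$ vertices can be approximated within a factor $O(\log n)$ in randomized polynomial time. Our algorithm solves a semidefinite program, maps the vertices to random points in the plane, and sorts them by polar angle. Its expected advantage is exactly one eighth of the value of the vector solution. The proof does not use the cut norm, Grothendieck's inequality or Fourier analysis.*

## 1 Introduction

We study the following ordering problem. Throughout, graphs have $n\ge 2$ vertices, no loops, and nonnegative rational edge weights with total $|E|>0$. Fractions of edges are measured by weight.

**Definition 1.1.** *In* MAX ACYCLIC SUBGRAPH, *the input is a directed graph $G=(V,E)$, and the goal is to arrange $V$ in a line so that the fraction of edges pointing forward is as large as possible.*

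In a uniformly random arrangement, half of the edges point forward on average. Guruswami, Håstad, Manokaran, Raghavendra and Charikar [7] showed that, under the Unique Games Conjecture, no constant approximation ratio above $1/2$ is achievable in polynomial time. It is therefore natural to ask how much of the optimum's excess over $1/2$ an algorithm can recover.

**Definition 1.2.** *If a fraction $f$ of the edges point forward in an arrangement $\pi$, then its* advantage over random, *or* gain, *is $\operatorname{gain}(G,\pi)=2f-1$. We write $\delta$ for the largest gain of an arrangement of $G$.*

Charikar, Makarychev and Makarychev [2] showed how to achieve gain $\Omega(\delta/\log n)$. Their proof has three parts.

1. A Fourier argument shows that the cut norm of the normalized skew-symmetric adjacency matrix is $\Omega(\delta/\log n)$.
2. The algorithm of Alon and Naor [1], a constructive form of Grothendieck's inequality, finds two vertex sets that approximate the cut norm.
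3. The sets are made disjoint and converted into an arrangement.

Khot and Naor [9] present a variant that also passes through the cut norm. The first part can be shortened with the classical dyadic decomposition of a triangular matrix (see Kwapień and Pełczyński [10]). The resulting proof still needs Grothendieck's inequality, because it rounds vectors to sets. We show that this step can be avoided: vectors can be rounded directly to an *arrangement*, with an expected gain that is exactly linear in their inner products.

**Our Results.** We prove the main theorem of [2] in the following explicit form.

**Theorem 1.3.** *There is a randomized polynomial time algorithm that, given a directed graph $G$ on $n$ vertices with maximum gain $\delta$, finds with probability at least $1-e^{-n}$ an arrangement with gain at least*
$$\frac{\delta}{10\lceil\log_2 n\rceil}.$$

The proof consists of two identities. The first turns an arrangement into vectors (Section 2), and the second turns vectors into an arrangement (Section 3). Apart from elementary probability, we use only the fact that semidefinite programs (SDPs) can be solved to any prescribed accuracy.

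Several ingredients come from earlier work. The SDP is that of Alon and Naor [1], and Lemma 2.2 is the dyadic decomposition written in terms of vectors. Rounding by the angle of a planar Gaussian projection is due to Goemans and Williamson [5]. Makarychev and Newman [11] applied it to circular arrangements, and Cucuringu [3] ranks items by angles obtained from an SDP. Lemma 3.1 is also known: it follows from [5, Lemma 8] (see [12, Lemma 1]), and it is the two-dimensional case of [8, Lemma 1.1]. We include its short proof. The step that is new, to our knowledge, is to rotate one of the two families of points by a right angle before sorting. This is what makes the rounding linear (Lemma 3.2).

## 2 Approximation Algorithm

Let $w(u,v)$ be the weight of the edge $(u,v)$, or $0$ if there is no such edge, and put
$$W(u,v)=\frac{w(u,v)-w(v,u)}{|E|}.$$
For distinct $u$ and $v$, let $\sigma_\pi(u,v)$ be $1$ if $u$ precedes $v$ in $\pi$, and $-1$ otherwise. Then
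$$\operatorname{gain}(G,\pi)=\sum_{\{u,v\}}W(u,v)\,\sigma_\pi(u,v).\tag{1}$$
The sum is over unordered pairs of distinct vertices. It is well defined because both factors change sign when $u$ and $v$ are exchanged.

Our SDP assigns two unit vectors $x_u,y_u$ to each vertex $u$ and maximizes
$$\operatorname{val}(x,y)=\sum_{\{u,v\}}W(u,v)\,\big(\langle x_u,y_v\rangle-\langle x_v,y_u\rangle\big).\tag{2}$$
Denote its optimum by $\mathrm{SDP}$. We round a solution as follows.

> **Rounding.**
> 1. Choose independent standard Gaussian vectors $g$ and $h$, and define two maps to the plane:
> $$P(z)=\big(\langle g,z\rangle,\ \langle h,z\rangle\big),\qquad Q(z)=\big(-\langle h,z\rangle,\ \langle g,z\rangle\big).$$
> Thus $Q(z)$ is $P(z)$ rotated counterclockwise by $90^\circ$.
> 2. Place each vertex $u$ at $P(x_u)$ or at $Q(y_u)$, according to an independent fair coin.
> 3. List the vertices by increasing polar angle in $[0^\circ,360^\circ)$, breaking ties uniformly at random.

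The following identity is proved in Section 3.

**Theorem 2.1.** *For any unit vectors $x_u,y_u$ $(u\in V)$, the random arrangement $\pi$ produced by the rounding satisfies, for all $u\ne v$,*
$$\mathbb E\,\sigma_\pi(u,v)=\tfrac18\big(\langle x_u,y_v\rangle-\langle x_v,y_u\rangle\big).$$
*Hence, by (1) and (2), $\mathbb E\operatorname{gain}(G,\pi)=\operatorname{val}(x,y)/8$.*

### 2.1 Combinatorial Interpretation of the SDP

To compare two numbers written in binary, one looks at the digit that follows their longest common prefix. We express this comparison through inner products. Let $L=\lceil\log_2 n\rceil$.

**Lemma 2.2.** *For every arrangement $\pi$ there are unit vectors $x_u,y_u$ such that, for all $u\neq v$,*
$$\langle x_u,y_v\rangle-\langle x_v,y_u\rangle=\tfrac2L\,\sigma_\pi(u,v).$$
*Hence, by (1) and (2), $\mathrm{SDP}\ge 2\delta/L$.*

*Proof.* Label the vertices with distinct strings $s(u)\in\{-1,1\}^L$ that increase lexicographically along $\pi$. Let $p_k(u)$ be the prefix of $s(u)$ of length $k-1$. Take orthonormal vectors $e_p$, one for each string $p$ of length less than $L$, and define the unit vectors
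$$x_u=\frac1{\sqrt L}\sum_{k=1}^L e_{p_k(u)},\qquad y_u=\frac1{\sqrt L}\sum_{k=1}^L s_k(u)\,e_{p_k(u)}.$$
Suppose that $s(u)$ and $s(v)$ first differ in position $m$. Then $p_k(u)=p_l(v)$ exactly when $k=l\le m$, so
$$\langle x_u,y_v\rangle-\langle x_v,y_u\rangle=\frac1L\sum_{k=1}^m\big(s_k(v)-s_k(u)\big)=\frac{s_m(v)-s_m(u)}{L}=\frac2L\,\sigma_\pi(u,v).\qquad\square$$

Rounding an optimal SDP solution therefore gives expected gain at least $\delta/(4L)$. The rest of the proof of Theorem 1.3 is routine.

### 2.2 Efficient Implementation

We use the standard fact that a linear function of a positive semidefinite matrix with unit diagonal can be maximized to additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ [4, 6].

*Proof of Theorem 1.3.* If $W=0$, every arrangement is optimal. Otherwise, let $W(a,b)>0$ be the largest entry of $W$. Taking $x_a=y_b$, with all other pairs of vectors orthogonal, shows that $\mathrm{SDP}\ge W(a,b)$. Solving the SDP to additive error $W(a,b)/5$ thus gives a solution of value at least $\frac45\,\mathrm{SDP}>0$.

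By Theorem 2.1 and Lemma 2.2, rounding this solution gives a positive expected gain of at least $\delta/(5L)$. In particular, $\delta>0$. Let $q$ be the probability that the gain is at least $\delta/(10L)$. Since the gain never exceeds $\delta$,
$$\frac{\delta}{5L}\le q\,\delta+\frac{\delta}{10L},$$
so $q\ge 1/(10L)$. We round $10Ln$ times independently and output the best arrangement. The probability of failure is at most $(1-q)^{10Ln}\le e^{-n}$. $\square$

**Remark 2.3.** As usual, we have described the rounding with exact real numbers, but finite precision suffices. Solve the SDP within a factor $\frac9{10}$ and replace the Gram matrix $Z$ by $\frac89Z+\frac19I$. The value is still at least $\frac45\,\mathrm{SDP}$, and each point now contains independent Gaussian noise of constant variance. Hence, with probability $1-O(n^2\rho)$, each point is at distance at least $\rho$ from the horizontal axis and from every line joining the origin to another point. Taking $\rho$ to be a small inverse polynomial, we see that polynomially many bits determine the arrangement except with probability $1/(20L)$. Doubling the number of repetitions compensates for this loss.

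## 3 Sorting by Angle

In this section we prove Theorem 2.1 using two lemmas. Fix unit vectors $x$ and $y$, and let
$$t=\langle x,y\rangle,\qquad D=\langle P(x),P(y)\rangle=\langle g,x\rangle\langle g,y\rangle+\langle h,x\rangle\langle h,y\rangle .$$

**Lemma 3.1.** *Almost surely $D\ne0$, and $\mathbb E\operatorname{sgn}D=t$.*

*Proof.* This is clear if $t=\pm1$, so assume $|t|<1$. Write
$$D=\tfrac14\|P(x+y)\|^2-\tfrac14\|P(x-y)\|^2 .$$
The vectors $x+y$ and $x-y$ are orthogonal, so their Gaussian projections are independent. For any $z\neq0$, the variable $\|P(z)\|^2$ is exponential with mean $2\|z\|^2$, and $\|x\pm y\|^2=2(1\pm t)$. Hence $D=(1+t)A-(1-t)B$, where $A$ and $B$ are independent exponential variables with mean $1$. It follows that $D\neq 0$ almost surely and
$$\Pr(D>0)=\mathbb E\exp\Big(-\frac{1-t}{1+t}\,B\Big)=\frac{1+t}{2}.\qquad\square$$

**Lemma 3.2.** *Let $\alpha,\beta\in[0^\circ,360^\circ)$ be the polar angles of $P(x)$ and $Q(y)$. Almost surely $\alpha\ne\beta$, and*
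$$\mathbb E\operatorname{sgn}(\beta-\alpha)=t/2 .$$

*Proof.* The determinant of the two points is
$$\|P(x)\|\,\|Q(y)\|\sin(\beta-\alpha)=\det\big(P(x),Q(y)\big)=D,$$
so $\alpha\neq\beta$ almost surely. The vertical coordinates of the points are $\langle h,x\rangle$ and $\langle g,y\rangle$, which are almost surely nonzero.

Consider the four pairs $(\pm g,\pm h)$. They have the same distribution and give the same value of $D$. They also give each of the four sign patterns of the vertical coordinates exactly once.

* In two patterns, the points lie on opposite sides of the horizontal axis, and the upper point has the smaller angle. The upper point is once $P(x)$ and once $Q(y)$, so the two values of $\operatorname{sgn}(\beta-\alpha)$ cancel.
* In the other two, the points lie on the same side. Then $|\beta-\alpha|<180^\circ$, so $\operatorname{sgn}(\beta-\alpha)=\operatorname{sgn}\sin(\beta-\alpha)=\operatorname{sgn}D$.

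The average of $\operatorname{sgn}(\beta-\alpha)$ over the four pairs is therefore $\frac12\operatorname{sgn}D$. Take expectations and apply Lemma 3.1. $\square$

*Proof of Theorem 2.1.* Condition on the coins of $u$ and $v$. Each of the four outcomes has probability $1/4$.

If the vertices are placed at $P(x_u)$ and $Q(y_v)$, then the conditional expectation of $\sigma_\pi(u,v)$ is $\frac12\langle x_u,y_v\rangle$ by Lemma 3.2. If they are placed at $Q(y_u)$ and $P(x_v)$, it is $-\frac12\langle x_v,y_u\rangle$ for the same reason.

In the other two outcomes, the points are images of two unit vectors under the same Gaussian map. Exchanging the points does not change their joint distribution, and ties are broken symmetrically, so the conditional expectation is $0$. Averaging over the four outcomes gives the theorem. $\square$
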